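# Counting Q-Representable Policies in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy is Q-representable if it is strictly greedy for the Q-function of some base policy. The notion was introduced to describe what sparse deep reactive policies should be able to express. In this paper, we ask how many policies it excludes. We consider discounted MDPs with $n$ states and $k$ actions, allow stationary stochastic base policies, and study the largest fraction of deterministic policies that can be Q-representable in a single MDP. With two actions, this fraction is exactly $1/2$. With $k\ge3$ actions, its limit as $n$ grows depends on the discount factor: it is $1-1/k$ when the discount is at most $1/2$, and it is $1$ when the discount exceeds an absolute constant, which our proof places very close to one. For $k\ge3$ and discounts exponentially close to one, the least possible number of excluded policies lies between $(k-1)^n$ and $\sqrt2\,(k-1+\frac1{k-2})^n$. Finally, deciding whether a given policy of an explicit MDP is Q-representable takes polynomial time with two actions and is NP-complete with three or more.

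## Introduction

Many planners act greedily with respect to the value of another policy. Policy iteration (Howard 1960) repeats this step, and policy rollout (Tesauro and Galperin 1997) approximates it by simulation. Issakkimuthu, Fern, and Tadepalli (2018) train deep reactive policies to imitate planners, rollout among them. To discuss the capacity of their sparse networks, they single out the policies that a greedy step can produce without ties, and call them *Q-representable*.

It is natural to expect this class to be small. A greedy step improves on its base policy, so a worst policy is never Q-representable, and one might expect most mediocre policies to be excluded as well. Our objective is to test this expectation. Can almost every policy of one fixed MDP be the greedy improvement of some policy? Does the answer depend on the number of actions, or on the discount factor? Can the members of the class be recognized efficiently?

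Let $F(n,k,\gamma)$ be the largest fraction of deterministic policies that are Q-representable in an MDP with $n$ states, $k$ actions and discount $\gamma$. We prove the following.

| Actions | Discount | Result |
|---|---|---|
| $k=2$ | any | $F=1/2$ for every $n$ (Theorem 1) |
| $k\ge3$ | $\gamma\le1/2$ | $F\le 1-1/k$, and $F\to1-1/k$ as $n\to\infty$ (Theorem 2) |
| $k\ge3$ | fixed $\gamma\ge\gamma_0$ | $F\to1$ as $n\to\infty$ (Theorem 4) |
| $k\ge3$ | $\gamma\ge1-2^{-6n}$ | $(1-\frac1k)^n\le1-F\le\sqrt2\,\big(1-\frac1k+\frac1{k(k-2)}\big)^n$ (Theorem 3) |

Here $\gamma_0<1$ depends on neither $n$ nor $k$. Thus, with three actions and a suitable fixed discount, Q-representability can exclude a vanishing fraction of policies. The step from two actions to three also takes the recognition problem from polynomial time to NP-completeness (Theorem 5).

These are extremal results about explicitly given MDPs under the discounted criterion. We assume no factored structure and make no claim about typical benchmarks. Our lower bounds on $F$ use stochastic base policies, and we have not tried to optimize $\gamma_0$.

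## Related Work

We are not aware of earlier work that counts Q-representable policies. The closest line of work concerns a single run of policy iteration. Such runs can be exponentially long (Fearnley 2010), even in deterministic MDPs (Zhong and Ye 2026), and a long run without ties exhibits many Q-representable policies. However, a run contains only an $O(1/n)$ fraction of all policies (Mansour and Singh 1999; Hollanders et al. 2016). Upper bounds on running time often show that some action is eventually eliminated (Ye 2011; Hansen, Miltersen, and Zwick 2013; Scherrer 2013), and the upper bound in our Theorem 2 is a one-step form of that argument. For two-state MDPs, Mustafin et al. (2025) show that some action is not produced by improving any deterministic policy.

The value functions of stationary policies form a possibly non-convex polytope (Dadashi et al. 2019), which has a state-by-state description (Wang et al. 2022). Lemma 1 restates that description. Our question asks how many greedy regions this polytope can meet. The number of greedy regions in the whole space is bounded by a theorem of Montúfar, Ren, and Zhang (2022) on maxout layers, which gives the first inequality in Theorem 3. Inverse reinforcement learning (Ng and Russell 2000) and work on reward expressivity (Abel et al. 2021) choose a reward to fit the desired behavior. Here the rewards and transitions stay fixed, and only the base policy varies.

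Our constructions borrow two ideas. Chains of states with geometrically decreasing scales come from lower bounds for pivoting and policy improvement (Klee and Minty 1972; Melekopoglou and Condon 1994). The cascade of sparse random graphs in Theorem 4 is modeled on linear-time codes (Spielman 1996; Luby et al. 2001).

## MDPs and Q-Representable Policies

An MDP has $n$ states, $k\ge2$ actions in each state, rewards $R(s,a)$, transition probabilities $T(s,a,t)$ and a discount $\gamma\in(0,1)$. A *base policy* $\mu$ is stationary and possibly stochastic, with value function $V^\mu$ and Q-function $Q^\mu$. A deterministic policy $\pi$ is *Q-representable* if there is a base policy $\mu$ such that $\pi(s)$ is the unique maximizer of $Q^\mu(s,\cdot)$ in every state $s$.

For any vector $v$ indexed by states, define the advantage
$$A_v(s,a)=R(s,a)+\gamma\sum_tT(s,a,t)v(t)-v(s).$$
If $T_\mu$ is the transition matrix of $\mu$ and $A_v^\mu(s)=\sum_a\mu(a|s)A_v(s,a)$, then the Bellman equation gives
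$$V^\mu-v=\sum_{i\ge0}(\gamma T_\mu)^iA_v^\mu. \tag{1}$$

We call $v$ a *witness* for $\pi$ if, in every state $s$, the action $\pi(s)$ uniquely maximizes $A_v(s,\cdot)$ and $\min_aA_v(s,a)\le0\le\max_aA_v(s,a)$. The next lemma also holds when the number of actions varies between states.

**Lemma 1.** *A policy is Q-representable if and only if it has a witness. Every witness is the value function of a base policy.*

*Proof.* For $v=V^\mu$ we have $A_v^\mu=0$, so zero lies between the smallest and largest advantage in each state. Conversely, if zero lies in that range in each state, some $\mu$ has $A_v^\mu=0$, and then $V^\mu=v$ by (1). In both directions $Q^\mu(s,a)=A_v(s,a)+v(s)$. □

## Building MDPs with Many Q-Representable Policies

All our examples are specified as systems of linear constraints, which we then compile into MDPs.

**Networks.** A *network* is a finite set of nodes. Each node $s$ has a real variable $y_s$, a *scale* $\sigma_s>0$, a *rate* $\lambda_s\in(0,1]$, and an affine *input* $x_s=b_s+\sum_tc_{st}y_t$. The network is *admissible* for $\gamma$ if every node satisfies
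$$\sum_t|c_{st}|\frac{\sigma_s}{\sigma_t}\le\frac{\gamma}{32},\qquad\text{and}\qquad\lambda_s=1\ \text{ or }\ \lambda_s\ge2(1-\gamma). \tag{2}$$
We say that a vector $y$ *selects*, at node $s$,

- the label $+1$ if $x_s\ge2/3$ and $|y_s|\le1$;
- the label $-1$ if $x_s\le-2/3$ and $|y_s|\le1$;
- the label $0$ if $|x_s|\le1/8$ and $-1\le y_s\le1/\lambda_s$.

Whatever its label, a node may place its own variable anywhere in $[-1,1]$, and so it can control a node of smaller scale. A node with label $0$ and a small rate may also make its variable very large, and so it can control a node of *larger* scale. This is the role of the third action.

*Multiplicities* for a node $s$ are integers $q_s(-1),q_s(+1)\ge1$ and $q_s(0)\ge0$ that sum to $k$. We list them in the order $(q_s(-1),q_s(0),q_s(+1))$.

**Lemma 2.** *Take a network admissible for $\gamma$, multiplicities for its nodes, and an affine function $Y_s(y)$ for each node $s$ and for one extra symbol $z$. There is a $k$-action MDP with discount $\gamma$ whose states are the nodes and $z$, with the following property. The actions at node $s$ are the pairs $(\ell,j)$ with $1\le j\le q_s(\ell)$, and the actions at $z$ are $1,\dots,k$. A policy $\pi$ is Q-representable whenever some $y$ satisfies:*

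*(a) at each node $s$ with $\pi(s)=(\ell,j)$, the vector $y$ selects $\ell$, and $Y_s(y)=j$ if $q_s(\ell)>1$;*

*(b) $Y_z(y)=\pi(z)$.*

*Proof.* We first build an MDP with one action per label, and then split these actions into copies.

*Step 1: one action per label.* Let $B_{st}=8c_{st}\sigma_s/\sigma_t$, and let $|B|$ be the entrywise absolute value. Its row sums are at most $\gamma/4$. Hence $M=\sum_{i\ge1}|B|^i$ is nonnegative, has row sums at most $\gamma/3$, and satisfies $M=|B|(I+M)$.

Give $z$ a single absorbing action with reward $0$. At node $s$, define the rewards and the discounted probabilities $\gamma T(s,a,\cdot)$ of moving to nodes as follows. All remaining probability goes to $z$.

| Action | Reward | Discounted probabilities |
|---|---|---|
| $\pm1$ | $\sigma_s(\pm8b_s-2)$ | row $s$ of $M\pm B(I-M)$ |
| $0$ | $2\sigma_s$ | row $s$ of $(1-\lambda_s)I+\lambda_sM$ |

Action $0$ is omitted if $q_s(0)=0$. Since $|B(I-M)|\le|B|(I+M)=M$, the rows for $\pm1$ are nonnegative and sum to at most $2\gamma/3$. The row for $0$ is nonnegative and sums to at most $1-\lambda_s+\lambda_s\gamma/3$, which is at most $\gamma$ by (2). So this is an MDP.

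Given $y$, put $u_s=\sigma_sy_s$, let $v=(I-M)^{-1}u$ on the nodes, and let $v(z)=0$. Substitution gives
$$A_v(s,\pm1)=\sigma_s(\pm8x_s-2-y_s),\qquad A_v(s,0)=\sigma_s(2-\lambda_sy_s).$$

*Step 2: selection gives a witness.* Measure the advantages at $s$ in units of $\sigma_s$. Suppose $y$ selects $+1$. Then action $+1$ has advantage at least $7/3$, and action $-1$ has negative advantage. Action $+1$ exceeds action $0$ by $8x_s-4-(1-\lambda_s)y_s\ge1/3$. The label $-1$ is symmetric. If $y$ selects $0$, then action $0$ has advantage at least $1$ and the other two have advantage at most $0$. Thus, if $y$ selects a label at every node, $v$ is a witness for the policy that plays these labels. By Lemma 1, $v=V^\mu$ for some $\mu$.

*Step 3: copies.* The map $y\mapsto v$ is a linear bijection onto the vectors with $v(z)=0$. So each $Y_s$, including $Y_z$, can be written as $d_s+e_s\cdot v$. Choose the coefficient of $v(z)$ so that the entries of $e_s$ sum to zero. Let $U$ be the uniform distribution on states, and fix $\kappa>0$ small enough that $U+\kappa je_s/\gamma$ is a distribution for all $s$ and $1\le j\le k$.

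Replace each action $\ell$ at node $s$ by $q_s(\ell)$ copies, and the action at $z$ by $k$ copies. For a parameter $\theta\in(0,1)$, copy $j$ of action $a$ has reward and transition distribution
$$R(s,a)+\theta\kappa(jd_s-j^2/2),\qquad(1-\theta)T(s,a,\cdot)+\theta(U+\kappa je_s/\gamma).$$
At any vector $w$, the part of its advantage that depends on $j$ is $\theta\kappa\,[\,j(d_s+e_s\cdot w)-j^2/2\,]$. Hence copy $j$ is strictly best among the copies whenever $|d_s+e_s\cdot w-j|<1/2$.

Now let $y$ satisfy (a) and (b) for $\pi$, and run $\mu$ from Step 2 using first copies. As $\theta\to0$, its value function tends to $v$, and the advantage of each copy tends to that of the original action. For small $\theta$, the prescribed label therefore beats the other labels, and the prescribed copy beats the other copies. There are finitely many policies, so one $\theta$ serves for all of them. □

**Chains.** A *chain* consists of nodes $1,\dots,N$ with $x_i=y_{i-1}$ for $i\ge2$. Put $\delta=1/(8k)$. In a *standard chain*, all multiplicities are $(1,k-2,1)$, and $Y_i=x_i/\delta$ and $Y_z=y_N/\delta$. To the actions $(-1,1)$, $(0,j)$ and $(+1,1)$ we associate the *demands*
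$$[-1,-2/3],\qquad\{j\delta\},\qquad[2/3,1].$$
Condition (a) holds at node $i$ of a standard chain whenever $x_i$ lies in the demand of $\pi(i)$ and $|y_i|\le1$. Condition (b) holds when $y_N=\pi(z)\delta$, which lies in $[-1,1]$.

The slack in the two outer demands lets a long chain choose among the copies of any fixed network. Given a distinguished node $o$, call a labeling of a network *flexible* if, for every $\alpha\in[-1,1]$, some $y$ with $y_o=\alpha$ selects all of its labels.

**Lemma 3.** *Fix $k\ge3$ and a network admissible for $\gamma$, with multiplicities and a distinguished node. Label each node $s$ independently, using $\ell$ with probability $q_s(\ell)/k$. If the labeling is flexible with probability $P$, then $\liminf_{n\to\infty}F(n,k,\gamma)\ge P$.*

*Proof.* Let the network have $d$ nodes. Append a standard chain of length $N=n-1-d$ with $x_1=y_o$, scales $\sigma_o(\gamma/32)^i$ and rates $1$. The result is admissible. Partition $\{1,\dots,N-1\}$ into $d$ blocks of nearly equal size, one block $K_s$ for each original node $s$.

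Let $\pi$ be uniformly random, and let $I_i$ be the demand of $\pi(i+1)$. The intervals $I_i$ are independent and identically distributed, with expected half-length $1/(3k)$. Let $m$ be their expected midpoint, set $Y_s=\sum_{i\in K_s}(y_i-m)$, and apply Lemma 2.

As the $y_i$ range over the $I_i$, the function $Y_s$ ranges over an interval. By the law of large numbers, its endpoints divided by $|K_s|$ tend to $\pm1/(3k)$ in probability. So with probability $1-o(1)$, all $d$ of these intervals contain $1,\dots,k$.

Suppose this happens and the labels of $\pi$ on the original nodes are flexible. Choose the original variables to select those labels, with $y_o$ in the demand of $\pi(1)$. In each block choose $y_i\in I_i$ so that $Y_s$ is the required copy index, and set $y_N=\pi(z)\delta$. Conditions (a) and (b) then hold. □

## The Number of Q-Representable Policies

**Two Actions.** With two actions, each policy $\pi$ has a complement $\bar\pi$ that differs from it in every state.

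**Theorem 1.** *For all $n\ge1$ and $\gamma\in(0,1)$, $F(n,2,\gamma)=1/2$.*

*Proof.* Let $v$ be a witness for $\pi$. Then $A_v^\pi\ge0\ge A_v^{\bar\pi}$, and $A_v^\pi>A_v^{\bar\pi}$ in every state. By (1),
$$V^\pi-v\ge A_v^\pi>A_v^{\bar\pi}\ge V^{\bar\pi}-v.$$
So a Q-representable policy is strictly better than its complement, and at most one policy in each complementary pair is Q-representable.

For equality when $n=1$, give the two actions different rewards. For $n\ge2$, use a standard chain with $N=n-1$, constant first input $x_1=1$, scales $(\gamma/32)^i$ and rates $1$. Every demand after the first can be met by the preceding variable. By Lemma 2, every policy with label $+1$ at node $1$ is Q-representable. □

**Small Discounts.** When $\gamma\le1/2$, some action appears in no Q-representable policy. Asymptotically, nothing more need be lost.

**Theorem 2.** *Let $k\ge3$. For every $\gamma\in(0,1)$, $\liminf_{n\to\infty}F(n,k,\gamma)\ge1-1/k$. If $\gamma\le1/2$, then $F(n,k,\gamma)\le1-1/k$ for every $n$.*

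*Proof.* For the lower bound, apply Lemma 3 to a single node with constant input $1$, rate $1$ and multiplicities $(1,0,k-1)$. The label $+1$ is flexible.

For the upper bound, let $V^*$ and $Q^*$ be the optimal value function and Q-function. Choose $(s,a)$ to maximize $D=V^*(s)-Q^*(s,a)$. There is an optimal action $a^*\ne a$ at $s$, since either $a$ is suboptimal or all actions are optimal. By (1), every base policy satisfies $0\le V^*-V^\mu\le D/(1-\gamma)$. Hence
$$Q^\mu(s,a^*)\ge V^*(s)-\frac{\gamma D}{1-\gamma}\ge V^*(s)-D\ge Q^\mu(s,a).$$
So no Q-representable policy uses $a$ at $s$. □

**Discounts Close to One.** In the preceding examples, nothing controls the first node. We now close the chain into a ring, so that any node with label $0$ that is followed by a label $+1$ can control it. For $k\ge3$, define
$$\beta_k=\frac{k+\sqrt{(k-2)^2+4}}2\le k-1+\frac1{k-2},\qquad C_k=\frac{k}{\sqrt{(k-2)^2+4}}\le\sqrt2 .$$

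**Theorem 3.** *Let $k\ge3$. Every MDP with $n$ states and $k$ actions has at least $(k-1)^n$ policies that are not Q-representable. For every $\gamma\in[1-2^{-6n},1)$, some such MDP with discount $\gamma$ has at most $C_k\beta_k^n$.*

*Proof.* The first claim is clear for $n=1$. For $n\ge2$ we use Theorem 3.6 of Montúfar, Ren, and Zhang (2022): a map $\mathbb R^d\to\mathbb R^m$ whose coordinates are maxima of $k$ affine functions has at most $\sum_{j=0}^d\binom mj(k-1)^j$ linear regions.

Consider the map with coordinates $\max_a[R(s,a)+\gamma\sum_tT(s,a,t)v(t)]$. Adding a constant to $v$ does not change the maximizers, so we restrict it to the $(n-1)$-dimensional space where $v$ vanishes at a fixed state. Each Q-representable policy is the strict maximizer on a nonempty open convex subset of this space. Different policies give different affine maps there, and so they give different linear regions. Their number is at most $\sum_{j<n}\binom nj(k-1)^j=k^n-(k-1)^n$.

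For the second claim, let $a_m$ count the sequences of $m$ actions of a standard chain in which no label $0$ is immediately followed by a label $+1$. Then $a_0=1$, $a_1=k$ and $a_m=ka_{m-1}-(k-2)a_{m-2}$. The characteristic roots are $\beta_k$ and $\beta'=k-\beta_k>0$, so
$$ka_{n-1}=k\,\frac{\beta_k^n-\beta'^{\,n}}{\beta_k-\beta'}\le C_k\beta_k^n.$$
It suffices to exclude at most $ka_{n-1}$ policies. This is trivial for $n\le2$.

For $n\ge3$, let $\rho=1/64$ and $N=n-1$. Take a standard chain with scales $\rho^i$, rates $\lambda=\rho^N/5$, and first input
$$x_1=\rho^N\sum_{i<N}y_i-2.$$
The sum in (2) equals $\rho$ at nodes $i\ge2$, and it equals $\rho\sum_{i<N}\rho^{N-i}\le\rho$ at node $1$. Since $\rho\le\gamma/32$ and $2(1-\gamma)\le2\rho^{N+1}\le\lambda$, the network is admissible.

Suppose $\pi$ has labels $0$ and $+1$ at nodes $i$ and $i+1$. For each node $s$, let $\xi_s$ be the point $-1$, $j\delta$ or $1$ in the demand of $\pi(s)$. Begin with $y_s=\xi_{s+1}$ for $s<N$ and $y_N=\pi(z)\delta$. Then $x_1\in[-3,-1]$, and every condition of Lemma 2 holds except possibly the one on $x_1$.

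Now increase $y_i$ from $1$ until $x_1=\xi_1$. The increase is at most $4\rho^{-N}$, so $y_i\le1/\lambda$, as label $0$ permits. The only other input that changes is $x_{i+1}$. It remains at least $1$, and the label $+1$ has a single copy. Hence $\pi$ is Q-representable. The policies without such a pair of labels number $ka_{n-1}$. □

The two bounds on the fraction meet when there are many actions. If $n,k\to\infty$ with $n/k\to t$ and $\gamma\ge1-2^{-6n}$, then $F(n,k,\gamma)\to1-e^{-t}$.

**A Fixed Discount.** The ring sends a signal across an unbounded ratio of scales, and so it needs $\gamma\to1$. To keep $\gamma$ fixed, we arrange chains of constant length in levels. Above the bottom level, most chains are controlled from the level below. The few for which this fails are controlled from the level above, and failures become rarer as the level rises.

**Theorem 4.** *Let $\gamma_0=1-2^{-3181}$. For every $k\ge3$ and every $\gamma\in[\gamma_0,1)$, $\lim_{n\to\infty}F(n,k,\gamma)=1$.*

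*Proof.* By Lemma 3, it suffices to find admissible networks whose random labeling is flexible with probability arbitrarily close to one. Set
$$\rho=1/64,\qquad L=264,\qquad\eta=\rho^{2L+1},\qquad\lambda=\eta/64=2^{-3180}.$$
Every node has rate $\lambda\ge2(1-\gamma)$ and multiplicities $(1,\lceil\frac{k-1}2\rceil,\lfloor\frac{k-1}2\rfloor)$. Two given nodes then receive the labels $(0,+1)$ with probability at least $1/9$.

*Modules.* A *module* $h$ is a chain of $L$ nodes. Its *input* is $x_1$, its *tail* is $\tau_h=y_L$, and its *output* is
$$w_h=\eta\Big(\sum_{i\text{ odd},\ i<L/2}y_i-\sum_{i\text{ odd},\ i>L/2}y_i\Big).$$
Given labels $\ell_1,\dots,\ell_L$, the *default* setting is $y_i=\ell_{i+1}$ for $i<L$. It selects all the labels, provided that the input equals $\ell_1$ and the tail lies in $[-1,1]$. The default output lies in $[-1,1]$ and does not depend on the tail.

Call a module *live* if each half contains an odd $i$ with $(\ell_i,\ell_{i+1})=(0,+1)$, and *dead* otherwise. Each half has $66$ disjoint candidate pairs, so a module is dead with probability at most $2(8/9)^{66}\le2^{-10}$.

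A live module can produce any output in $[-15,15]$. To do so, increase one such $y_i$, in the appropriate half, by at most $16/\eta$. Since $1+16/\eta\le1/\lambda$, all labels remain selected under the same provisos.

*Wiring.* Fix $J\ge2$. For $0\le j\le J$, level $j$ has $N_j$ modules, where $N_J=J$ and $N_j=2^jN_{j+1}$. For $j\ge1$, partition level $j-1$ so that each module of level $j$ has its own $2^{j-1}$ *feeders*. For $1\le j<J$, each module of level $j$ also draws three *helpers* from level $j+1$, uniformly and independently, with replacement. Define the inputs as follows.

- A module of level $0$ takes as input the tail of the module that it feeds. Since $N_0=N_1$, these tails are distinct.
- A module $h$ of level $j\ge1$ with helpers $h_1,h_2,h_3$ takes as input
$$\operatorname{mean}\{w_g:g\text{ feeds }h\}+2(\tau_{h_1}+\tau_{h_2}+\tau_{h_3}). \tag{3}$$
The second term is absent at level $J$.

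The distinguished node $o$ is the last node of one module of level $0$. No input depends on $y_o$.

Give node $i$ of a level-$j$ module the scale $\rho^{\,i-j(L+1)}$. The sum in (2) equals $\rho$ for $i\ge2$. For $i=1$, tails contribute at most $6\rho^2$, and feeders contribute at most $\eta\sum_{i'\text{ odd}}\rho^{-L-i'}\le2\rho^2$. As $8\rho^2\le\rho\le\gamma/32$, the network is admissible for every choice of helpers.

*A sufficient condition for flexibility.* Call a module of level $j\ge1$ *starved* if more than half of its feeders are dead. We claim that the labeling is flexible if:

1. no module of level $J$ is starved; and
2. for $1\le j<J$, every set of $r$ starved modules of level $j$ has at least $2r$ distinct helpers.

We must make the input of each module equal its first label. We choose all tails first and all outputs afterwards.

The tails of level $0$, including $y_o$, may be any values in $[-1,1]$. Set each tail of level $1$ to the first label of its feeder. This settles the inputs of level $0$.

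Now let $1\le j<J$. Leave the feeders of each starved module $h$ of level $j$ at their defaults. By (3), $h$ then requires $\tau_{h_1}+\tau_{h_2}+\tau_{h_3}=d_h$ for a known $d_h\in[-1,1]$. By condition 2 and Hall's theorem, we can assign two distinct helpers to each starved module, with no helper assigned twice. Give both helpers assigned to $h$ the tail $\alpha_h$, and give all unassigned modules of level $j+1$ the tail $0$. The requirements become
$$\alpha_h=\tfrac12\big(d_h-\phi_h(\alpha)\big),$$
where $\phi_h(\alpha)$, the tail of the remaining draw, is either zero or a coordinate of $\alpha$. The right side is a contraction of the cube $\|\alpha\|_\infty\le1$ into itself. Its fixed point settles the inputs of all starved modules of level $j$.

Finally, let $h$ be a module of level $j\ge1$ that is not starved. The second term of (3) is now fixed in $[-6,6]$, so $h$ requires a mean feeder output in $[-7,7]$. Leave its dead feeders at their defaults, where they contribute at most $1/2$ in absolute value to the mean. At least half of the feeders are live, so a common output in $[-15,15]$ for them gives the required mean. Each module feeds at most one other, and changing an output changes no tail. These choices therefore do not interfere, and the claim follows.

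*The condition is likely.* Modules of level $j$ are starved independently of each other and of the helper draws. With $f=2^{j-1}$ feeders, the probability of starvation is at most
$$p_j=2^f\,(2^{-10})^{(f+1)/2}=2^{-2^{j+1}-5}.$$
In particular, $2^jp_j\le2^{-8}$ for all $j\ge1$. Condition 1 fails with probability at most $Jp_J$.

If $r$ given modules of level $j$ have fewer than $2r$ distinct helpers, then at least $r+1$ of their $3r$ draws repeat an earlier draw. This has probability at most $8^r(3r/N_{j+1})^{r+1}$. Using $\binom Nr\le(eN/r)^r$, condition 2 fails at level $j$ with probability at most
$$\sum_{r\ge1}\binom{N_j}r p_j^r\,8^r\Big(\frac{3r}{N_{j+1}}\Big)^{r+1}\le\frac3{N_{j+1}}\sum_{r\ge1}r\,(24e\cdot2^jp_j)^r\le\frac6{N_{j+1}},$$
because $24e\cdot2^{-8}<1/2$. Summing over levels, the total failure probability is at most $12/J+Jp_J$.

This is an average over helper draws, so some fixed choice of helpers does at least as well. The bound tends to zero as $J\to\infty$. □

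The function $F$ is nondecreasing in $\gamma$. To pass from $\gamma$ to $\gamma'>\gamma$, follow the old transitions with probability $\gamma/\gamma'$ and otherwise move to a fixed state. This changes each $Q^\mu$ by a constant. Theorems 2 and 4 therefore give, for each $k\ge3$, a critical discount in $[1/2,\gamma_0]$: above it $F\to1$, and below it $F\not\to1$.

We leave open the value of this critical discount, the exact exponential rate in Theorem 3, and whether Theorem 4 holds with deterministic base policies.

## Recognizing Q-Representable Policies

A witness needs an action of nonpositive advantage in each state. With two actions, it must be the action that $\pi$ does not take. With three there is a choice, and this choice can encode a disjunction.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. Given an explicit MDP with rational data and a deterministic policy $\pi$, deciding whether $\pi$ is Q-representable takes polynomial time for $k=2$ and is NP-complete for each fixed $k\ge3$.*

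*Proof.* Suppose we specify, in each state, an action other than $\pi(s)$ whose advantage is to be nonpositive. The witness conditions are then weak and strict linear inequalities in $v$, which linear programming decides in polynomial time. This gives the algorithm for $k=2$ and membership in NP for every $k$.

For hardness we reduce from 3-SAT. Put $\varepsilon=\gamma^2/10$. Create a state $z$, a state for each literal, a state $t_x$ for each variable $x$, and three states $c,c',t_c$ for each clause $l_1\vee l_2\vee l_3$. Each entry below gives a reward and a next-state distribution. For $k>3$, duplicate action 3. The policy $\pi$ takes action 1 everywhere.

| State | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| $z$ | $0;\ z$ | $-(1-\gamma)\varepsilon;\ z$ | as action 2 |
| literal | $1;\ z$ | $0;\ z$ | as action 2 |
| $t_x$ | $0;\ \frac12x+\frac12\bar x$ | $2\gamma/5;\ z$ | as action 2 |
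| $c'$ | $2;\ z$ | $0;\ l_2$ | $0;\ l_3$ |
| $c$ | $2;\ z$ | $0;\ \gamma l_1+(1-\gamma)z$ | $0;\ c'$ |
| $t_c$ | $\gamma^3/5;\ z$ | $0;\ c$ | as action 2 |

Given a satisfying assignment, let $\mu$ take action 2 at true literals. At $c$ and $c'$, let it use actions 2 and 3 so as to lead from $c$ toward a true literal. Elsewhere it takes action 1. Then $z$, the true literals and the states $c$ have value $0$. False literals have value $1$, and the states $c'$ have value at most $\gamma$. From the table, action 1 is strictly greedy in every state.

Conversely, let $v=V^\mu$ be a witness for $\pi$. Then $-\varepsilon\le v(z)\le0$. Greediness at $t_x$ gives
$$\tfrac12\big(v(x)+v(\bar x)\big)>\tfrac25+v(z)\ge\tfrac3{10}.$$
So it is consistent to declare true every literal of value below $3/10$.

Greediness at $t_c$ gives $v(c)<\gamma^2/5$. At $c$ and $c'$, the value is at least the smallest Q-value, which belongs to action 2 or 3. Hence $v(c)\ge\gamma^2\min_iv(l_i)-\varepsilon$. Together these give $\min_iv(l_i)<3/10$, so every clause is satisfied. □

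The base policy built from a satisfying assignment is deterministic. The hardness result therefore also holds when only deterministic base policies are allowed.
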